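# Contrast Determines the Cost of Learning Piecewise Constant Diffusivities: Sharp Rates for Coefficient-to-Basis Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coefficient-to-Basis Network (C2BNet) of Zhang, Liu, Liao and Lin solves a Lipschitz inverse problem of intrinsic dimension $d$ with about $\varepsilon^{-d}$ parameters, and its squared generalization error is about $n^{-2/(2+d)}$. We determine how far these bounds can be improved on the problem that motivates the architecture: recovering the diffusivities of $d$ materials, arranged in an unknown geometry, from sensor readings. For three-dimensional media of contrast $\Lambda$ in which this problem is stable, the minimax risk is, up to constant factors and for all $n\ge3$ and $\Lambda\ge1$,
$$\min\Big\{n^{-\frac2{2+d}},\ \frac{\big(\log n\cdot\log(n\Lambda)\big)^{d/2}}{n}\Big\}.\tag{1}$$
The rate is thus nearly parametric at polynomial contrast. The Lipschitz rate becomes optimal when $\log\Lambda$ reaches $n^{2/(2+d)}/\log n$, although every forward map involved is analytic. We also determine the required network size up to logarithms, and show that C2BNet attains (1) up to logarithms. All hard instances are exact solution maps of the diffusion equation.

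## 1 Introduction

Operator learning replaces the repeated solution of an inverse problem by a single regression from observations to parameters. Its cost is usually analyzed by placing the unknown operator in a regularity class. For Lipschitz maps of $d$ variables, the classical squared error is $n^{-2/(2+d)}$ (Stone, 1982). Lerma Pineda and Petersen (2022) approximate Lipschitz inverse maps on $d$-dimensional manifolds with $O(\varepsilon^{-d})$ parameters. Zhang et al. (2025) obtain both exponents for C2BNet, which composes a coefficient network with a linear basis layer. Their motivating example is diffusion in a body made of several uniform materials, where the basis consists of the indicator functions of the materials.

Another line of work uses the holomorphic dependence of solutions on diffusion coefficients (Cohen and DeVore, 2015). In finitely many variables, holomorphy yields networks of polylogarithmic size (Opschoor et al., 2022), with constants that depend on the bound for the holomorphic extension. Cohen et al. (2023) construct reduced models that are robust to high contrast between the parameters, for a given partition of the domain.

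Minimax lower bounds are known for Lipschitz operators (Adcock et al., 2025) and holomorphic operators (Hoang et al., 2026). They concern whole regularity classes, and their hard instances need not come from a differential equation. Brugiapaglia et al. (2026) list classes arising from specific parametric PDEs among the open directions. In particular, these results do not decide whether the exponents of C2BNet are ever needed for its motivating example.

In this paper, we settle that question. The answer depends on the contrast of the medium, which does not appear in the hypotheses of Zhang et al. The results are the following.

- We prove that the minimax risk has order (1). To our knowledge, neither endpoint of (1) was previously known as a lower bound for this problem, and the transition between them is new.
- We show that the network size needed for accuracy $\varepsilon$ is $\min\{\varepsilon^{-d},(1+\log\Lambda)^{d/2}\}$, up to powers of $\log(1/\varepsilon)$, among networks of polylogarithmic depth.
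- We show that the forward map has effective polynomial degree $\sqrt{\log(1/\varepsilon)\log(\Lambda/\varepsilon)}$, whereas the usual holomorphy argument gives $\log(\Lambda/\varepsilon)$. We construct media attaining the smaller value. At high contrast, they are trees of wires that evaluate Bernstein polynomials of the diffusivities.

Section 2 collects definitions, and Section 3 formulates the learning problem. Section 4 states the theorems, Section 5 presents the two families of hard media, and Section 6 concludes. All proofs are in the appendices.

**Notations:** We write $Q=[1,2]^d$ and $\mathbf 1=(1,\dots,1)$. The symbol $|\cdot|$ denotes the maximum norm on $\mathbb R^d$ and $\mathbb R^D$, and the Euclidean length of spatial gradients. Unless a domain is indicated, $\|\cdot\|_\infty$, $\|\cdot\|_{C^k}$ and $\operatorname{Lip}$ refer to $Q$. Positive constants $c,C$ may depend on $d$, on the sensors and cubes fixed in Section 2, and on the constants $L,\sigma$ below. They never depend on $n$, $\varepsilon$, $\Lambda$ or the medium.

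## 2 Preliminary

Let $\Omega=(0,1)^3$. Let $V$ consist of the functions in $H^1(\Omega)$ that vanish on the faces $y_1=0$ and $y_1=1$.

**Definition 1 (Medium).** A medium of contrast $\Lambda\ge1$ is a measurable partition $\Omega_0,\dots,\Omega_d$ of $\Omega$ with a measurable background $\kappa_0:\Omega_0\to[\Lambda^{-1},1]$. For $x\in Q$, its diffusivity is $\kappa_x=\kappa_01_{\Omega_0}+\sum_kx_k1_{\Omega_k}$. The solution $u_x\in y_1+V$ is defined by
$$\int_\Omega\kappa_x\nabla u_x\cdot\nabla\phi=0\qquad\text{for all }\phi\in V.\tag{2}$$

Thus two opposite faces are held at $0$ and $1$, and the others are insulated. The maximum principle gives $0\le u_x\le1$.

Fix $D\ge d$ closed balls $B_1,\dots,B_D\subset\Omega$, called sensors, whose projections onto the $y_1$-axis are disjoint and ordered from left to right. The projections leave $D+1$ gaps in $(0,1)$. Let $3\ell$ be the length of the shortest gap. For $k\le d$, fix a closed cube $Z_k\subset\Omega$ that projects into the interior of the initial segment of length $\ell$ of gap $k$.

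**Definition 2 (Forward map).** The forward map of a medium is $F:Q\to[0,1]^D$, where $F_j(x)$ is the average of $u_x$ over $B_j$.

In all our examples $\kappa_x=1$ on the sensors, so these averages are also the point values at their centers. At fixed contrast, $F(x)$ is continuous under convergence of $\kappa_x$ in measure. This follows from the estimate $\|\nabla(u-u')\|_{L^2}\le\Lambda\|(\kappa-\kappa')\nabla u\|_{L^2}$.

A network means a feedforward ReLU network. Its size is the number of nonzero weights and biases.

We use two classical facts. First, let $I=[-3,3]^d$. There are linear operators $J_m$, with values in the polynomials of degree at most $m$ in each variable, such that for every $\lambda$-Lipschitz $h$ on $I$,
$$\|J_mh\|_{L^\infty(I)}\le\|h\|_{L^\infty(I)},\quad \|J_mh-h\|_{L^\infty(I)}\le \frac{C\lambda}m,\quad J_mh\text{ is }C\lambda\text{-Lipschitz on }[-2,2]^d.\tag{3}$$
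They are obtained by substituting $x_k=3\cos\vartheta_k$ and convolving with the Jackson kernel. Second, Landau's inequality states that
$$\|f\|_{C^1}\le C\|f\|_\infty^{1/2}\|f\|_{C^2}^{1/2}.\tag{4}$$

## 3 C2BNet for the inverse diffusion problem

We consider media in which the sensors determine the diffusivities stably. See Alberti and Santacesaria (2022) for general results on such stability.

**Assumption 1.** The medium satisfies $Z_k\subset\Omega_k$ for $k=1,\dots,d$, and its forward map is $L$-bi-Lipschitz:
$$L^{-1}|x-x'|\le|F(x)-F(x')|\le L|x-x'|\qquad(x,x'\in Q).\tag{5}$$

Let $\mathcal F(\Lambda,L)$ be the set of forward maps of media of contrast $\Lambda$ satisfying Assumption 1. Throughout, $L\ge L_0$, where $L_0$ is the constant of Theorem 4.

The target operator is $\Psi(u_x)=\sum_kx_k1_{\Omega_k}$. A C2BNet for $\Psi$ consists of a coefficient network $G:\mathbb R^D\to\mathbb R^d$ and a linear layer. On any output grid, the sampled indicators form an exact basis layer, and it does not increase the error in the maximum norm. We therefore take the centers of the $Z_k$ as the output grid. The task is then to recover $x$ from $F(x)$.

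In the framework of Zhang et al. (2025), the intrinsic input and output dimensions are both $d$, and the projection error is zero. Inputs and outputs are bounded by $1$ and $2$. The quadrature weights $|\Omega_k|$ reproduce the output norm exactly. By (5), $\Psi$ is Lipschitz from $L^2$ to $L^2$ with a constant independent of $\Lambda$. When $D=d$, the readings lie in a fixed flat cube. Their remaining hypothesis is an $L^\infty$ Lipschitz bound for reconstructing $u_x$ from its readings. It serves only to make the coefficients Lipschitz functions of the readings, and (5) imposes that consequence directly.

## 4 Approximation and generalization theory

The results are expressed through
$$\nu(\varepsilon,\Lambda)=\sqrt{\log(1/\varepsilon)\log(\Lambda/\varepsilon)},\qquad N(\varepsilon,\Lambda)=\min\{1/\varepsilon,\ \nu(\varepsilon,\Lambda)\}.$$
For small $\varepsilon$, multiplying $\varepsilon$ by a constant changes $N$ by at most a constant factor.

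### 4.1 Approximation theory

We call $G$ an $\varepsilon$-inverse of $F$ if $|G(F(x))-x|\le\varepsilon$ for all $x\in Q$.

**Theorem 1.** *Let $0<\varepsilon\le c$, $\Lambda\ge1$ and $N=N(\varepsilon,\Lambda)$.*

*(i) Every $F\in\mathcal F(\Lambda,L)$ has an $\varepsilon$-inverse that is a $Q$-valued network of depth at most $C\log^3(1/\varepsilon)$ and size at most $CN^d\log^3(1/\varepsilon)$, with parameters bounded by $C$.*

*(ii) Suppose every $F\in\mathcal F(\Lambda,L)$ has an $\varepsilon$-inverse that is a network of depth at most $H$ and size at most $S$, where $S\ge2$, with arbitrary real parameters. Then $SH\log S\ge cN^d$.*

Theorem 1 is proved in Appendix A.1. At polylogarithmic depth, the power $\varepsilon^{-d}$ of Zhang et al. is necessary once $\log\Lambda\ge\varepsilon^{-2}/\log(1/\varepsilon)$. This holds even if the network is designed with full knowledge of the medium.

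### 4.2 Generalization error

Let $x_1,\dots,x_n$ be i.i.d. from an arbitrary distribution $\rho$ on $Q$. The learner observes the pairs
$$\mathbf u_i=F(x_i),\qquad\widehat x_i=x_i+\xi_i.$$

**Assumption 2.** The $\xi_i$ are i.i.d. and independent of the $x_i$. Their coordinates are centered and sub-Gaussian with variance proxy $\sigma^2>0$.

Define
$$\mathcal R_n(\Lambda)=\inf_{\widehat G}\ \sup\ \mathbb E\int_Q|\widehat G(F(x))-x|^2\,d\rho(x).$$
The infimum is over all estimators. The supremum is over $F\in\mathcal F(\Lambda,L)$, over $\rho$, and over noise satisfying Assumption 2.

**Theorem 2.** *Let $r_n(\Lambda)$ denote the quantity (1). For all $n\ge3$ and $\Lambda\ge1$,*
$$c\,r_n(\Lambda)\le\mathcal R_n(\Lambda)\le C\,r_n(\Lambda).$$

Theorem 2 is proved in Appendix A.2. It contains the following regimes.

| Contrast | Order of the minimax risk |
|---|---|
| $1\le\Lambda\le n^{O(1)}$ | $(\log n)^d/n$ |
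| $\log\Lambda=n^\beta$, with $0<\beta<\frac2{2+d}$ | $n^{-1+\beta d/2}(\log n)^{d/2}$ |
| $\log\Lambda\ge n^{2/(2+d)}/\log n$ | $n^{-2/(2+d)}$ |

A guarantee that is uniform in the contrast therefore cannot improve the exponent $2/(2+d)$. A bound on the contrast improves it, and C2BNet can realize the gain.

**Corollary 1.** *Use the network class of Theorem 1(i) with $\varepsilon=\min\{c,r_n(\Lambda)^{1/2}\}$. A minimizer of the empirical squared loss over this class has risk at most $C\,r_n(\Lambda)\log^7n$.*

Corollary 1 is proved in Appendix A.3.

### 4.3 The resolution of a medium

Theorems 1 and 2 follow from a two-sided description of the forward maps. The first half limits how fast they can oscillate.

**Theorem 3.** *(i) The forward map of any medium of contrast $\Lambda$ is holomorphic on $\{z:\operatorname{Re}z_k>0\text{ for all }k\}$. For $0<\tau\le1$,*
$$|F(z)|\le C\Lambda^{2\tau^2}\qquad\text{whenever }\operatorname{Re}z\in[1/2,3]^d\text{ and }|\operatorname{Im}z|\le\tau.$$
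*In particular, $\|F\|_{C^2}\le C(1+\log\Lambda)$.*

*(ii) For $0<\varepsilon\le1/3$ and $F\in\mathcal F(\Lambda,L)$, there is a polynomial map $P$ of degree at most $CN(\varepsilon,\Lambda)$ with $\|F-P\|_\infty\le\varepsilon$ and $\operatorname{Lip}P\le C$.*

Theorem 3 is proved in Appendix A.4. The exponent $\tau^2$ produces the square root in $\nu$. It comes from the fact that a coefficient with argument $O(\tau)$ is dissipative in $L^p$ for $p$ of order $\tau^{-2}$. That pointwise inequality is known from the theory of $L^p$-dissipativity and $p$-ellipticity (Cialdea and Maz'ya, 2005; Carbonaro and Dragičević, 2020).

The second half says that every oscillation permitted by Theorem 3 occurs, up to constants.

**Theorem 4.** *There are $L_0\ge2$ and $c_0,\gamma_0\in(0,1)$, independent of $L$ and $\sigma$, with the following property. Let $0<\gamma\le\gamma_0$, $\Lambda\ge1$ and $1\le M\le c_0N(\gamma,\Lambda)$. There is an $(L_0/2)$-bi-Lipschitz map $F^\circ:Q\to\mathbb R^D$ such that, for every $h:Q\to\mathbb R^D$ with*
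$$\|h\|_\infty\le\gamma,\qquad\operatorname{Lip}h\le M\gamma,\qquad h|_{\partial Q}=0,$$
*there is $F_h\in\mathcal F(\Lambda,L_0)$ with $\|F_h-F^\circ-h\|_\infty\le\gamma/2$. For each $x$, the map $h\mapsto F_h(x)$ is continuous in the uniform norm.*

Theorem 4 is proved in Appendix A.5. Continuity matters because the readings are noiseless, so any error in reproducing them could reveal the medium. A fixed point argument will remove this error exactly.

## 5 Examples

We describe the two families behind Theorem 4. The lemmas of this section are proved in Appendix B.

### 5.1 Laminates

Let $\theta\in[0,1]^d$ with $\sum_k\theta_k\le1$. A *layer of type $\theta$* is a slab $\{a<y_1<b\}$ inside one gap, filled with stripes of period $\eta$ in $y_2$. Material $k$ occupies the fraction $\theta_k$ of each period. Here $1/\eta\ge2$ is an integer, and everything else has diffusivity $1$. Set
$$\Phi_\theta(x)=\frac1{1+\theta\cdot(x-\mathbf 1)}-1,$$
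and let $t_j$ be the first coordinate of the center of $B_j$. The first lemma is the classical lamination rule (Milton, 2002), with a uniform error bound.

**Lemma 1.** *Consider at most $J$ disjoint layers. Let $E_j$ be the sum of thickness times $\Phi_\theta$ over the layers in gap $j$. Then $\|F-\bar F\|_\infty\le CJ\sqrt\eta$, where*
$$\bar F_j=\frac{t_j+E_1+\dots+E_j}{W},\qquad W=1+E_1+\dots+E_{D+1}\in[1/2,1].\tag{6}$$

Varying the thicknesses produces any polynomial, at a cost exponential in its degree.

**Lemma 2.** *For each $m\ge1$ there are a set $\Theta$ of $(2m+1)^d$ types and linear functionals $\mu_\theta$ such that every polynomial $q$ of total degree at most $m$ with $q(\mathbf 1)=0$ satisfies*
$$|\mu_\theta(q)|\le C^m\|q\|_\infty,\qquad\Big\|\sum_{\theta\in\Theta}\mu_\theta(q)\Phi_\theta-q\Big\|_{C^1}\le\frac{\|q\|_\infty}{32}.$$

### 5.2 Trees of wires

The potential at the root of a resistor tree is the expected boundary value along a random path (Lyons and Peres, 2016). If each left branch is made of an unknown material, the path tosses coins whose bias depends on that material. The tree then acts like a Bernoulli factory (Keane and O'Brien, 1994). Set $\pi(t)=\sqrt t/(1+\sqrt t)$, applied coordinatewise to vectors.

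**Lemma 3.** *There are $c_1,c_2\in(0,1)$ such that the following holds for $\Lambda\ge C$ and $K=\lfloor c_1\log\Lambda\rfloor$. For every $g:\{0,1\}^{d\times K}\to[1/4,3/4]^D$ there is a medium of contrast $\Lambda$, with $Z_k\subset\Omega_k$, such that*
$$|F(x)-\mathbb E\,g(b)|\le\Lambda^{-c_2}\qquad(x\in Q).$$
*Here the bits $b_{kl}$ are independent with means $\pi(x_k)$. Moreover, $F(x)$ depends continuously on $g$.*

By Bernstein's approximation theorem, *every continuous map $Q\to[1/4,3/4]^D$ is therefore a uniform limit of forward maps of the linear equation (2)*. It is known that three-dimensional high-contrast media can imitate resistor networks (Camar-Eddine and Seppecher, 2002). We need, and prove, that a contrast polynomial in the network size suffices.

The last lemma shows that $K$ coins represent polynomials of degree somewhat above $\sqrt K$ with moderate coefficients.

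**Lemma 4.** *Let $1\le m\le K$. There is a linear map $q\mapsto q^\sharp$ from polynomials of degree at most $m$ in each variable to functions on $\{0,1\}^{d\times K}$ such that*
$$|q^\sharp|\le2^{d/2}e^{Cm^2/K}\|q\|_{L^\infty(I)},$$
*and $\mathbb E\,q^\sharp(b)=q(p)$ whenever the $b_{kl}$ are independent with means $p_k$.*

Vinayak et al. (2019) prove a bound of this type with a polynomial prefactor, in their work on binomial mixtures. We need a version without that prefactor to reach the Lipschitz endpoint.

## 6 Conclusion

For piecewise constant diffusivities in an unknown geometry, the C2BNet exponents are optimal if the contrast is unrestricted. Under a contrast bound, the possible improvement in the risk is exactly (1).

The lower bound uses a worst-case input distribution, and the constants are not uniform in $d$ or the sensors. The network bounds match only up to logarithms, and we make no claim about the cost of training. The upper bounds use sensors of positive radius. The wires need three dimensions in order to cross, so the planar problem at superpolynomial contrast remains open.

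## References

- Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. Preprint.
- Alberti, G. S. and Santacesaria, M. (2022). Infinite-dimensional inverse problems with finite measurements. *Arch. Ration. Mech. Anal.* 243.
- Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Brugiapaglia, S., Franco, N. R. and Nelsen, N. H. (2026). A short tour of operator learning theory. arXiv:2603.00819.
- Camar-Eddine, M. and Seppecher, P. (2002). Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12.
- Carbonaro, A. and Dragičević, O. (2020). Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *J. Eur. Math. Soc.* 22.
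- Chen, M., Jiang, H., Liao, W. and Zhao, T. (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Inf. Inference* 11.
- Cialdea, A. and Maz'ya, V. (2005). Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. *J. Math. Pures Appl.* 84.
- Cohen, A. and DeVore, R. (2015). Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24.
- Cohen, A., Dolbeault, M., Somacal, A. and Dahmen, W. (2023). Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971.
- Hoang, L. D., Wang, S. and Zech, J. (2026). Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.
- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Lerma Pineda, A. F. and Petersen, P. C. (2022). Deep neural networks can stably solve high-dimensional, noisy, non-linear inverse problems. arXiv:2206.00934.
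- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- Milton, G. W. (2002). *The Theory of Composites*. Cambridge University Press.
- Opschoor, J. A. A., Schwab, C. and Zech, J. (2022). Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.* 55.
- Ramshaw, L. (1989). Blossoms are polar forms. *Comput. Aided Geom. Design* 6.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
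- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94.
- Zhang, Z., Liu, H., Liao, W. and Lin, G. (2025). Coefficient-to-Basis Network: a fine-tunable operator learning framework for inverse problems with adaptive discretizations and theoretical guarantees. arXiv:2503.08642.

# Appendix

## A Proof of main results

The proofs of Theorems 3 and 4 do not use Theorems 1 and 2.

### A.1 Proof of Theorem 1

**Upper bound.** Let $P$ be given by Theorem 3(ii) at accuracy $\varepsilon/(8L)$. Its degree is $m\le CN$, and its tensor Chebyshev coefficients on $Q$ are bounded by $C$.

Multiplication on $[-1,1]^2$ can be approximated within $\delta$ by a network of bounded width, bounded parameters and depth $O(\log(1/\delta))$ (Yarotsky, 2017). Use it in the recurrences
$$T_{2k}=2T_k^2-1,\qquad T_{2k+1}=2T_kT_{k+1}-T_1,$$
clipping each result to $[-1,1]$. Each round changes an error bound $e$ to at most $4e+2\delta$. After $\lceil\log_2m\rceil$ rounds, we have all Chebyshev polynomials up to degree $m$ within $Cm^2\delta$.

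Forming tensor products and summing gives $P$ within $Cm^{d+2}\delta$. Since $m\le C/\varepsilon$, we can take $\delta=\varepsilon^C$. This gives a network $\widetilde F$ with $\|\widetilde F-F\|_\infty\le\varepsilon/(4L)$. It has depth $O(\log^2(1/\varepsilon))$ and $O(N^d)$ nonzero parameters per layer.

We now invert $\widetilde F$ by successive refinement. Let $\mathbf u=F(x)$, and suppose $|z-x|\le r$, where $r\ge\varepsilon$. Fix a finite $\alpha$-net $\mathcal A$ of $[-1,1]^d$, with $\alpha=1/(4+4L^2)$. Let $w$ range over the projections onto $Q$ of the points of $z+r\mathcal A$, and set
$$z'_k=\min_w\big(w_k+L|\widetilde F(w)-\mathbf u|\big).$$
By (5), every term is at least $x_k-\varepsilon/4$. Some $w$ is within $\alpha r$ of $x$, and its term is at most $x_k+r/4+\varepsilon/4$. Hence $|z'-x|\le r/2$.

This step uses $O(1)$ copies of $\widetilde F$, together with projections, maxima and minima, which ReLU networks compute exactly. Start with $z=\mathbf 1$ and $r=1$, perform $\lceil\log_2(1/\varepsilon)\rceil$ steps, and project onto $Q$. This proves (i).

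**Lower bound.** We use the following consequence of Theorem 4, proved in Appendix B.5. Write $\mathbf e_1$ for the first coordinate vector.

**Lemma 5.** *Let $0<\gamma\le c$ and $\Delta=\gamma/L_0$. There are $J\ge cN(\gamma,\Lambda)^d$ points $z_a\in Q$ and distinct points $\mathbf v_a\in\mathbb R^D$ with the following property. For every $\omega\in\{\pm1\}^J$, the points $z_a+\Delta\omega_a\mathbf e_1$ lie in $Q$, and some $F_\omega\in\mathcal F(\Lambda,L_0)$ satisfies*
$$F_\omega(z_a+\Delta\omega_a\mathbf e_1)=\mathbf v_a\qquad(a=1,\dots,J).$$

Take $\gamma=2L_0\varepsilon$. If $G$ is an $\varepsilon$-inverse of $F_\omega$, then $G_1(\mathbf v_a)-(z_a)_1$ has sign $\omega_a$. The networks in (ii) thus realize all $2^J$ sign patterns.

After unused neurons are deleted, these networks fall into at most $S^{CS}$ architectures, each with $O(S)$ parameters. Each architecture has pseudo-dimension at most $v=\lceil CSH\log S\rceil$ (Bartlett et al., 2019). If $J\ge v$, Sauer's lemma gives $2^J\le S^{CS}(eJ/v)^v$, which forces $J\le Cv$. This proves (ii). ∎

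### A.2 Proof of Theorem 2

Set $N_n=\min\{n^{1/(2+d)},\nu(1/n,\Lambda)\}\ge1$ and $\varepsilon=(N_n^d/n)^{1/2}$, so that $\varepsilon^2=r_n(\Lambda)$. Then $1/n\le\varepsilon\le n^{-1/(2+d)}$, with equality on the right if $N_n=n^{1/(2+d)}$. It follows that
$$N_n/(2+d)\le N(\varepsilon,\Lambda)\le N_n.\tag{7}$$
Since $\mathcal R_n$ is nonincreasing in $n$ and at most $1$, we may assume $n\ge C$.

**Lower bound.** We use Assouad's argument. Apply Lemma 5 with $\gamma=\varepsilon$. Pair $F_\omega$ with the uniform distribution on the points $z_a+\Delta\omega_a\mathbf e_1$, and let the noise be $\mathcal N(0,\sigma^2\mathrm{Id})$.

For every $\omega$, the input is uniform on the same points $\mathbf v_a$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is
$$\frac nJ\cdot\frac{2\Delta^2}{\sigma^2}\le C,$$
by (7). Any test between them has average error at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2).

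Estimate $\omega_a$ by the sign of $\widehat G_1(\mathbf v_a)-(z_a)_1$. Each wrong sign contributes at least $\Delta^2/J$ to the loss. Averaging over $\omega$ gives $\mathcal R_n(\Lambda)\ge c\Delta^2\ge c\varepsilon^2$.

**The estimator.** We use least squares over a net, in the manner of Birgé (1983). For $F\in\mathcal F(\Lambda,L)$, let $P_F$ be given by Theorem 3(ii). These polynomials lie in a linear space $\mathcal P$ of dimension $p\le CN_n^d=Cn\varepsilon^2$.

Fix a finite uniform $\varepsilon$-net inside $\mathcal F(\Lambda,L)$. For each $F$ in it, extend $F^{-1}$ to an $L$-Lipschitz map $G_F:\mathbb R^D\to Q$, by McShane's theorem in each coordinate and clipping. Put $t^F_i=G_F(\mathbf u_i)$. Call $F$ *admissible* if
$$|F(t_i^F)-\mathbf u_i|\le2L^2\varepsilon\qquad\text{for all }i.$$
Let $F_*$ be the true map. A net element within $\varepsilon$ of $F_*$ satisfies $|t_i^F-x_i|\le L\varepsilon$, and so is admissible.

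Write $\|t\|_n^2=n^{-1}\sum_i|t_i|^2$, $\|P\|_n^2=n^{-1}\sum_i|P(x_i)|^2$ and $\mathbf x=(x_i)_i$. Let $\delta=12L^3\varepsilon$. Choose a maximal $\delta$-separated subset $\mathcal T$ of the admissible vectors $t^F$, using only the inputs. Let $t^{\widehat F}$ minimize $\sum_i\|t_i-\widehat x_i\|_2^2$ over $\mathcal T$. The estimator is $G_{\widehat F}$.

**Counting the candidates.** For admissible $F$, we have $|F(x_i)-F_*(x_i)|\le L|t_i^F-x_i|+2L^2\varepsilon$. Hence
$$\|P_F-P_{F_*}\|_n\le L\|t^F-\mathbf x\|_n+4L^2\varepsilon.\tag{8}$$
For admissible $F,F'$ with vectors $t,t'$,
$$|t_i-t_i'|\le L|F(t_i)-F(t_i')|\le L|(P_{F'}-P_F)(t_i')|+6L^3\varepsilon.\tag{9}$$
Fix an integer $j\ge1$, and give $\mathcal P$ the norm $\|P\|_n+j\delta\operatorname{Lip}P$. Consider the elements of $\mathcal T$ within $j\delta$ of $\mathbf x$. By (8), their polynomials lie in a ball of radius $Cj\delta$ for this norm. By (9) and the bound $|P(t_i')|\le|P(x_i)|+|t_i'-x_i|\operatorname{Lip}P$, they are $\delta/(2L)$-separated. Comparing volumes shows that there are at most $(Cj)^p$ of them.

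**The error on the sample.** Condition on $\mathbf x$. Some $t^0\in\mathcal T$ is within $2\delta$ of $\mathbf x$. Suppose $(j-1)\delta<\|t-\mathbf x\|_n\le j\delta$, with $j\ge C$. Then $t$ can beat $t^0$ only if
$$\sum_i\xi_i\cdot(t_i-t_i^0)\ge cnj^2\delta^2.$$
The left side is sub-Gaussian with variance proxy at most $Cnj^2\delta^2$. This event therefore has probability at most $e^{-cnj^2\delta^2}$.

Since $n\delta^2\ge\max\{1,cp\}$, we have $(Cj)^pe^{-cnj^2\delta^2}\le e^{-j}$ for $j\ge C$. Summing over $j$ gives $\mathbb E\|t^{\widehat F}-\mathbf x\|_n^2\le C\varepsilon^2$. By (8),
$$\mathbb E\|P_{\widehat F}-P_{F_*}\|_n^2\le C\varepsilon^2.\tag{10}$$

**Passing to the population.** Let $f$ range over the functions bounded by $2$ in a linear space of dimension at most $p$. Let $\epsilon_i$ be independent random signs. Offset symmetrization (Liang et al., 2015) gives
$$\begin{aligned}\mathbb E\sup_f\big(\|f\|_{L^2(\rho)}^2-2\|f\|_n^2\big)&\le\mathbb E\sup_f\frac1n\sum_i\big(3\epsilon_if(x_i)^2-f(x_i)^2\big)\\&\le\mathbb E\sup_f\frac1n\sum_i\big(12\epsilon_if(x_i)-f(x_i)^2\big)\le\frac{36p}n.\end{aligned}$$
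The first step introduces an independent sample and writes $a'-2a=\frac32(a'-a)-\frac12(a'+a)$. The second is the contraction principle with an additive term (Meir and Zhang, 2003), since squaring is $4$-Lipschitz on $[-2,2]$. The third maximizes a quadratic over a subspace of $\mathbb R^n$ of dimension at most $p$.

Apply this to each coordinate of $P_{\widehat F}-P_{F_*}$. With (10), it gives $\mathbb E\int|\widehat F-F_*|^2d\rho\le C\varepsilon^2$. Finally, $|G_{\widehat F}(F_*(x))-x|\le L|F_*(x)-\widehat F(x)|$. ∎

### A.3 Proof of Corollary 1

We use two results in the form given by Zhang et al. (2025, Appendix A.3); see also Chen et al. (2022). First, least squares over a uniformly bounded class $\mathcal G$ has risk at most
$$C\Big(\inf_{G\in\mathcal G}\operatorname{risk}(G)+\frac{1+\log\mathcal N}{n}\Big),$$
where $\mathcal N$ is the uniform covering number at radius $c/n$. Second, networks of depth $H$ and size $S$ with bounded parameters and inputs satisfy $\log\mathcal N\le CSH\log(SHn)$.

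By Theorem 1(i) and (7), the infimum is at most $r_n(\Lambda)$, and $\log\mathcal N\le CN_n^d\log^7n$. ∎

### A.4 Proof of Theorem 3

**Part (i).** When all $\operatorname{Re}z_k>0$, problem (2) is coercive and depends affinely on $z$. Its solution $u=u_z$ is therefore holomorphic in $z$. In the stated region, write $\kappa=\kappa_z$ and $a=\operatorname{Re}\kappa$. Then
$$(2\Lambda)^{-1}\le a\le3,\qquad|\operatorname{Im}\kappa|\le2\tau a.$$

Set $p=2+1/(2\tau^2)$. For $T>1$, put $\varrho=\min\{T,\max\{1,|u|\}\}$ and $w=\varrho^{p-2}\ge1$. The function $w\bar u$ is a Lipschitz function of $u$, and $w=1$ on both Dirichlet faces. Thus $w\bar u-y_1\in V$, and (2) gives
$$\int\kappa\nabla u\cdot\nabla(w\bar u)=\int\kappa\,\partial_1u.\tag{11}$$

On $\{1<|u|<T\}$, write $\bar u\nabla u/|u|=X+iY$ with $X,Y$ real. Then $X=\nabla|u|$, $|\nabla u|^2=|X|^2+|Y|^2$, and
$$\nabla u\cdot\nabla(w\bar u)=w\big(|\nabla u|^2+(p-2)(|X|^2+iX\cdot Y)\big).$$
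Since $|X|^2-2\tau|X||Y|\ge-\tau^2|Y|^2$, we obtain
$$\operatorname{Re}\big(\kappa\nabla u\cdot\nabla(w\bar u)\big)\ge aw\big(|\nabla u|^2-(p-2)\tau^2|Y|^2\big)\ge\tfrac12aw|\nabla u|^2.$$
Elsewhere $\nabla w=0$ almost everywhere, so the final bound holds there too.

The right side of (11) is at most $C(\int aw|\nabla u|^2)^{1/2}$ in modulus. Hence $\int aw|\nabla u|^2\le C$. The function $\psi=\varrho^{p/2}-1$ belongs to $V$ and satisfies $|\nabla\psi|^2\le p^2w|\nabla u|^2$. Poincaré's inequality now gives $\int\varrho^p\le Cp^2\Lambda$. Letting $T\to\infty$, we find
$$\|u\|_{L^2}\le\|u\|_{L^p}\le(Cp^2\Lambda)^{1/p}\le C\Lambda^{2\tau^2}.$$
This bounds the sensor averages. The $C^2$ bound follows from Cauchy's estimate with $\tau=\frac12(1+\log\Lambda)^{-1/2}$.

**Part (ii).** Write $\nu=\nu(\varepsilon,\Lambda)$. If $\nu\ge1/\varepsilon$, extend $F$ to $I$ by projecting onto $Q$, and use (3).

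Otherwise set $\tau=\log(1/\varepsilon)/\nu\in[\varepsilon,1]$, so that $\Lambda^{2\tau^2}\le\varepsilon^{-2}$. The Bernstein polyellipse of parameter $e^\tau$ around $Q$ lies in the region of part (i). The Chebyshev coefficient of $F$ with multi-index $k$ is thus at most $C\varepsilon^{-2}e^{-\tau(k_1+\dots+k_d)}$.

Since $|T_j'|\le j^2$ on $[-1,1]$, truncation at degree $m$ in each variable has $C^1$ error at most
$$C\varepsilon^{-2}\tau^{-d-2}e^{-\tau m/2}\le C\varepsilon^{-d-4}e^{-\tau m/2}.$$
This is at most $\varepsilon$ for $m=\lceil C\nu\rceil$. ∎

### A.5 Proof of Theorem 4

Set $A=2/\min\{c_1,c_2\}$, with $c_1,c_2$ from Lemma 3. In both cases below, $F^\circ$ is bi-Lipschitz with a constant independent of $\gamma$, $M$ and $\Lambda$. This fixes $L_0$. We then choose $c_0$ small, and finally $\gamma_0$ small. To verify (5), it suffices to show $\operatorname{Lip}(F_h-F^\circ)\le1/L_0$.

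**Case 1: $\Lambda\le\gamma^{-A}$.** Here $M\le c_0\sqrt{A+1}\log(1/\gamma)$.

For $k\le d$, begin gap $k$ with a layer of pure material $k$ of thickness $\ell$. It contains $Z_k$. With only these layers, the map (6) is bi-Lipschitz. Indeed, its values determine, in a Lipschitz way, first $W=(1-t_D)/(1-\bar F_D)$, then each $E_k=\ell(1/x_k-1)$, and then $x$.

Let $m=\lceil C'M\rceil$, with $C'$ chosen below. Take $\Theta$ and $\mu_\theta$ from Lemma 2 for total degree $dm$. In each gap, stack one further layer of each type in $\Theta$, of thickness $\beta/|\Theta|$. This changes (6) by at most $C\beta$ in $C^1$. Fix $\beta\in(0,\ell]$ so small that the map remains uniformly bi-Lipschitz. Call this map $F^\circ$, and its denominator $W$. We have $\|W\|_{C^1}\le C$, uniformly in $m$.

Given $h$, extend $Wh_j$ by zero to $I$ and put
$$q_j=J_m(Wh_j)-J_m(Wh_j)(\mathbf 1),\qquad q_0=q_{D+1}=0.$$
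Recall that $h(\mathbf 1)=0$. For $C'$ large, (3) gives $\|q_j-Wh_j\|_\infty\le\gamma/8$ and $\operatorname{Lip}q_j\le CM\gamma$.

In gap $j$, change the thickness of the added layer of type $\theta$ by $\mu_\theta(q_j-q_{j-1})$. For small $c_0$ and $\gamma_0$,
$$|\Theta|\,|\mu_\theta(q_j-q_{j-1})|\le C^m\gamma\le\gamma^{1/2}<\beta.$$
The thicknesses thus remain positive, and the layers fit in their gaps.

The changes telescope, so $W$ is unchanged. The map (6) becomes
$$\bar F_j=F^\circ_j+\widetilde q_j/W,\qquad\widetilde q_j=\sum_\theta\mu_\theta(q_j)\Phi_\theta.$$
Lemma 2 gives $\|\widetilde q_j-q_j\|_{C^1}\le\gamma/16$. Therefore
$$\|\bar F-F^\circ-h\|_\infty\le3\gamma/8,\qquad\operatorname{Lip}(\bar F-F^\circ)\le CM\gamma\le Cc_0.$$

Let $F_h$ be the forward map of this medium, which has contrast $1$. Both $F_h$ and $\bar F$ are bounded in $C^2$, by Theorem 3(i) and by (6). Lemma 1 and (4) let us choose one period $\eta$, valid for all $h$, with $\|F_h-\bar F\|_{C^1}\le\gamma/8$. The required bounds follow. The thicknesses are continuous in $h$, and hence so is $F_h(x)$.

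**Case 2: $\Lambda>\gamma^{-A}$.** With $K$ as in Lemma 3,
$$K\ge\log(1/\gamma),\qquad\Lambda^{-c_2}\le\gamma^2,\qquad M\le Cc_0\sqrt{K\log(1/\gamma)}.$$
Set $F^\circ_j(x)=(1+\pi(x_j))/3$ for $j\le d$, and $F_j^\circ=1/2$ for $j>d$. This map is bi-Lipschitz.

Extend $h_j\circ\pi^{-1}$ from $\pi(Q)$ to $I$ by zero. Let $q_j$ be its image under $J_m$, where $m=\lceil C'M\rceil$. For $C'$ large, (3) gives
$$\|q_j\|_{L^\infty(I)}\le\gamma,\qquad\|q_j\circ\pi-h_j\|_\infty\le\gamma/4,\qquad\operatorname{Lip}(q_j\circ\pi)\le CM\gamma\le Cc_0.$$
For small $c_0$ and $\gamma_0$, we have $m\le K$, and Lemma 4 gives
$$|q_j^\sharp|\le2^{d/2}\gamma^{1-Cc_0^2}\le1/12.$$
Define
$$g_j(b)=\frac13\Big(1+\frac1K\sum_lb_{jl}\Big)+q_j^\sharp(b)\quad(j\le d),\qquad g_j(b)=\frac12+q_j^\sharp(b)\quad(j>d).$$
These values lie in $[1/4,3/4]$ and depend continuously on $h$. Let $F_h$ be the forward map supplied by Lemma 3.

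The difference $f=F_h-F^\circ-q\circ\pi$ satisfies $\|f\|_\infty\le\Lambda^{-c_2}\le\gamma/4$. Theorem 3(i) and Markov's polynomial inequality give $\|f\|_{C^2}\le CK^4$. By (4), $\operatorname{Lip}f\le CK^2\Lambda^{-c_2/2}$, which is as small as required when $\gamma_0$ is small. The required bounds follow. ∎

## B Proofs of the lemmas

### B.1 Proof of Lemma 1

Let $\bar\kappa(y_1)$ equal $1+\theta\cdot(x-\mathbf 1)$ on a layer of type $\theta$, and $1$ elsewhere. Then $W=\int_0^1\bar\kappa^{-1}\in[1/2,1]$. The function $\bar u(y_1)=W^{-1}\int_0^{y_1}\bar\kappa^{-1}$ lies in $y_1+V$ and has sensor averages (6).

For $\phi\in V$ we have $\int\partial_1\phi=0$. Therefore
$$\int\kappa_x\nabla\bar u\cdot\nabla\phi=\frac1W\sum_{\text{layers }(a,b)}\int_{(0,1)^2}\chi(y_2)\big(\phi(b,\cdot)-\phi(a,\cdot)\big),$$
where, in each layer, $\chi=\kappa_x/\bar\kappa-1$ is bounded, $\eta$-periodic and of mean zero.

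Replace a trace of $\phi$ by its $y_1$-average over an adjacent slab of width $\eta$ in $\Omega$. This costs at most $\sqrt\eta\|\nabla\phi\|_{L^2}$ in $L^2$. The gradient of the average has $L^2$ norm at most $\eta^{-1/2}\|\nabla\phi\|_{L^2}$. Also, $\chi$ has a primitive of size $O(\eta)$ that vanishes at $0$ and $1$. Integration by parts then bounds each summand by $C\sqrt\eta\|\nabla\phi\|_{L^2}$.

Take $\phi=\bar u-u_x$ and apply Poincaré's inequality. ∎

### B.2 Proof of Lemma 2

Write $z=x-\mathbf 1$ and $q=\sum_kq_kz^k$, with $q_0=0$. In this proof, $|k|$ is the order of the multi-index $k$.

Let $\mathcal S=\{0,\frac1{2m},\dots,1\}^d$, with tensor Lagrange polynomials $L_s$. The absolute coefficients of a univariate factor sum to at most
$$\frac{(4m)^{2m}}{i!\,(2m-i)!}\le C^m.$$
The same type of bound holds for $L_s$. Interpolating $q$ on $\mathcal S$ then gives $|q_k|\le C^m\|q\|_\infty$.

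For $0<\delta\le1/d$, define a linear functional on polynomials in $s$ by
$$\lambda(s^k)=(-\delta)^{-|k|}\frac{k!}{|k|!}\,q_k.$$
Put $\Theta=\delta\mathcal S$ and $\mu_{\delta s}(q)=\lambda(L_s)$. Then $\sum_\theta|\mu_\theta(q)|\le(C/\delta)^m\|q\|_\infty$. Moreover, $\sum_s\mu_{\delta s}(q)R(s)=\lambda(R)$ for every polynomial $R$ of degree at most $2m$.

Now expand
$$\Phi_{\delta s}=\sum_{j=1}^{2m}(-\delta s\cdot z)^j+\frac{(-\delta s\cdot z)^{2m+1}}{1+\delta s\cdot z}.$$
By the multinomial theorem, $\lambda$ maps the sum to $q$. The remainder has $C^1$ norm at most $(C\delta)^{2m}$. The total error is thus at most $(C\delta)^m\|q\|_\infty$. Fix $\delta$ sufficiently small. ∎

### B.3 Proof of Lemma 3

**Step 1: a resistor network.** Take two electrode vertices at potentials $0$ and $1$. For each sensor $j$, take a binary tree of depth $2dK$, divided into $d$ phases of $2K$ levels. In phase $k$, left edges have conductance $x_k$ and right edges have conductance $1$.

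For a leaf, let $b_{kl}$ indicate a left turn at level $l\le K$ of phase $k$ on the path to it. Join the leaf to electrode $1$ with conductance $g_j(b)$, and to electrode $0$ with conductance $1-g_j(b)$.

Seen from its root, each subtree is equivalent to a voltage source in series with a resistance. For a leaf, these are $g_j(b)$ and $1$. Suppose the two children of a vertex in phase $k$ have equivalent resistance $R$. Then the vertex has equivalent resistance
$$f(R)=\frac{(1+R)(x_k^{-1}+R)}{1+x_k^{-1}+2R}.$$
Its source voltage is a convex combination of those of its children, with left weight
$$p(R)=\frac{1+R}{1+x_k^{-1}+2R}.$$
The resistances and weights thus depend only on the level. The potential $U_j$ at the root of the tree equals its source voltage. It is therefore the expectation of $g_j(b)$ under independent turns with these weights.

The map $f$ preserves $[1/2,1]$. On this interval, $p\in[1/2,3/5]$, $|p'|\le1$, and
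$$f'=p^2+(1-p)^2\le13/25<e^{-1/2}.$$
The fixed point of $f$ is $x_k^{-1/2}$, and $p(x_k^{-1/2})=\pi(x_k)$. Each recorded level has at least $K$ levels of the same phase below it. Its weight is thus within $e^{-K/2}$ of $\pi(x_k)$. Coupling the bits gives
$$|U_j-\mathbb E\,g_j(b)|\le dKe^{-K/2}.\tag{12}$$

The whole network is a connected simple graph with $T\le2+D2^{2dK+1}$ vertices. Each conductance has the form $w_e\kappa_e$, with $w_e\in[1/4,1]$ and $\kappa_e\in\{1,x_1,\dots,x_d\}$. Write $U_v\in[0,1]$ for the potential at vertex $v$.

**Step 2: a medium.** Divide $\Omega$ into lattice cubes of side $s=1/(C_*T)$, where $C_*$ is a large integer. Give each vertex $v$ a *conductor*, made of the following lattice cubes:

- a lower bar parallel to the $y_1$-axis, at height $0\le y_3\le s$, spanning $2s\le y_1\le1-2s$;
- an upper bar parallel to the $y_2$-axis, at height $2s\le y_3\le3s$, spanning $\Omega$ and lying within $2s\le y_1\le1-2s$;
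- the cube at height $s\le y_3\le2s$ that joins these two bars where they cross.

Bars are one cube wide, and parallel bars are at least one cube apart.

For the root of tree $j$, place the upper bar under the center of $B_j$. Add the cubes meeting the interior of $B_j$, and a vertical column joining them to that bar. For an electrode, add the layer of cubes along its Dirichlet face, and extend its lower bar to this layer.

For large $C_*$, each conductor is connected through faces, and distinct conductors are disjoint as closed sets. This uses the disjoint projections of the sensors. No conductor touches a lattice cube that meets some $Z_k$. Give the conductors diffusivity $1$, and fill each $Z_k$ with material $k$.

For an edge $e=vv'$, consider the cube between the upper bar of $v$ and the lower bar of $v'$. Place in it a centered vertical square prism of length $s$, cross-sectional area $w_e\alpha$ and diffusivity $\kappa_e$, where $\alpha=\Lambda^{-2/3}$. This wire fits if $\Lambda\ge s^{-3}$. The rest of $\Omega$ is an insulator of diffusivity $\Lambda^{-1}$. Only the areas depend on $g$, so $F(x)$ is continuous in $g$.

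**Step 3: comparison.** Assign the value $U_v$ to the lattice nodes of conductor $v$, and $0$ to all other nodes. Let $\widetilde u\in y_1+V$ be the trilinear interpolant. It is constant on each conductor, zero on each $Z_k$, and affine in $y_3$ alone on each wire. Also $|\nabla\widetilde u|\le\sqrt3/s$.

For $\phi\in V$, let $\mathcal E(\phi)=(\int\kappa_x|\nabla\phi|^2)^{1/2}$. Let $\phi_v$ be the mean of $\phi$ on conductor $v$, except that $\phi_v=0$ for the electrodes. Let $\phi_{e,v}$ be its mean over the end of wire $e$ on conductor $v$.

On a cube, the scale-invariant trace inequality reads
$$\|\phi-\operatorname{mean}\phi\|_{L^4(\text{face})}\le C\|\nabla\phi\|_{L^2(\text{cube})}.$$
Combine it with Hölder's inequality on the wire end, and with Poincaré's inequality along chains of at most $s^{-3}$ cubes. For an electrode, end the chain at its Dirichlet face. This gives
$$|\phi_{e,v}-\phi_v|\le s^{-C}\alpha^{-1/4}\mathcal E(\phi).\tag{13}$$

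Integrating along the wires gives
$$\int\kappa_x\nabla\widetilde u\cdot\nabla\phi=\frac\alpha s\sum_{e=vv'}w_e\kappa_e(U_v-U_{v'})(\phi_{e,v}-\phi_{e,v'})+\frac1\Lambda\int_{\text{insulator}}\nabla\widetilde u\cdot\nabla\phi.$$
If each $\phi_{e,v}$ is replaced by $\phi_v$, the sum vanishes by Kirchhoff's law. By (13), the right side is therefore at most $s^{-C}(\alpha^{3/4}+\Lambda^{-1/2})\mathcal E(\phi)$ in modulus. Taking $\phi=\widetilde u-u_x$ yields
$$\mathcal E(\widetilde u-u_x)\le s^{-C}\Lambda^{-1/2}.\tag{14}$$

Cauchy–Schwarz on a wire gives $|\phi_{e,v}-\phi_{e,v'}|\le2(s/\alpha)^{1/2}\mathcal E(\phi)$. Sum this and (13) along a path from an electrode to root $j$. Then apply Poincaré's inequality on the conductor of that root. The average of any $\phi\in V$ over $B_j$ is thus at most $s^{-C}\alpha^{-1/2}\mathcal E(\phi)$ in modulus. With (14),
$$|F_j(x)-U_j|\le s^{-C}\Lambda^{-1/6}.$$

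Choose $c_1$ so small that, for large $\Lambda$, both $s^{-3}\le\Lambda$ and $s^{-C}\le\Lambda^{1/12}$. Together with (12), the total error is at most $\Lambda^{-1/12}+dKe^{-K/2}\le\Lambda^{-c_2}$. ∎

### B.4 Proof of Lemma 4

It suffices to treat $d=1$ and apply the result in each variable in turn. We use the blossom of $q$ (Ramshaw, 1989):
$$q^\sharp(b)=\sum_{r=0}^m\frac{q^{(r)}(t)}{r!}\binom Kr^{-1}e_r(b_1-t,\dots,b_K-t),\tag{15}$$
where $e_r$ is the elementary symmetric polynomial of degree $r$.

This function is symmetric, affine in each variable, and equal to $q$ on the diagonal. These properties determine it, so it does not depend on $t$. They also give the identity for the expectation.

For $b\in\{0,1\}^K$, choose $t=K^{-1}\sum_lb_l$. Since $\sum_l(b_l-t)=0$, the inequality $|1+\zeta|^2\le e^{2\operatorname{Re}\zeta+|\zeta|^2}$ gives
$$\Big|\prod_l\big(1+\zeta(b_l-t)\big)\Big|\le e^{K|\zeta|^2/2}\qquad(\zeta\in\mathbb C).$$
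For $r\ge1$, Cauchy's estimate at radius $\sqrt{r/K}$ yields $|e_r|\le(eK/r)^{r/2}$.

Normalize $\|q\|_{L^\infty(I)}=1$. Bernstein's bound for a polynomial on ellipses around $[-3,3]$ gives $|q(\zeta)|\le e^{Cm|\zeta-t|}$ for $|\zeta-t|\le1$. Cauchy's estimate at radius $r/m$ yields $|q^{(r)}(t)|/r!\le(Cm/r)^r$.

Since $\binom Kr\ge(K/r)^r$, term $r$ of (15) is at most $(a/\sqrt r)^r\le a^r/\sqrt{r!}$, where $a=Cm/\sqrt K$. By Cauchy–Schwarz,
$$|q^\sharp(b)|\le\Big(\sum_{r\ge0}2^{-r}\Big)^{1/2}\Big(\sum_{r\ge0}\frac{(2a^2)^r}{r!}\Big)^{1/2}=\sqrt2\,e^{a^2}.\qquad∎$$

### B.5 Proof of Lemma 5

Let $r=\lfloor c_0N(\gamma,\Lambda)/4\rfloor$. Since $N(\gamma,\Lambda)\ge\log(1/\gamma)$, we have $r\ge\max\{1,cN(\gamma,\Lambda)\}$ for small $\gamma$. Apply Theorem 4 with $M=4r$. Note that $\Delta\le\gamma\le1/(4r)$.

Divide $Q$ into $J=r^d$ equal cubes with centers $z_a$. Set $\mathbf v_a=F^\circ(z_a)$; these points are distinct. Define
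$$\varphi_a(x)=\min\{1,(2-4r|x-z_a|)_+\}.$$
For $b\in([-\gamma,\gamma]^D)^J$, the map $h_b=\sum_ab_a\varphi_a$ satisfies the hypotheses of Theorem 4.

Fix $\omega$, and put $x_a=z_a+\Delta\omega_a\mathbf e_1\in Q$. Then $h_b(x_a)=b_a$. Consider the continuous map
$$b\longmapsto\big(b_a-F_{h_b}(x_a)+\mathbf v_a\big)_{a\le J}.$$
Its $a$-th component has norm at most
$$|h_b(x_a)+F^\circ(x_a)-F_{h_b}(x_a)|+|F^\circ(z_a)-F^\circ(x_a)|\le\frac\gamma2+\frac{L_0}2\Delta=\gamma.$$
It therefore maps $([-\gamma,\gamma]^D)^J$ into itself, and has a fixed point $b$ by Brouwer's theorem. At that point, $F_{h_b}(x_a)=\mathbf v_a$ for every $a$. Take $F_\omega=F_{h_b}$. ∎
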